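# Inapproximability of Dense Co-clusters in Fuzzy Lagged Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much can be mined in polynomial time from an $m\times n$ matrix that contains a very large fuzzy lagged co-cluster. Shaham, Sarne and Ben-Moshe state that an optimal co-cluster of constant density can be recovered in full, at the price of doubling its error. We prove that, unless NP ⊆ BPP, almost none of it can be recovered. Fix $\epsilon>0$, and consider 0/1 matrices whose rows can be lagged so that a $1-\epsilon$ fraction of the columns is zero in every row. No randomized polynomial-time algorithm finds a co-cluster with $m^\epsilon$ rows and $n^\epsilon$ columns in every such matrix. This holds even if it may use any error below $1/4$ and fuzziness $n^{\epsilon/2}$. Without lags the task is trivial. If SAT has no randomized algorithm with run-time $2^{\sigma^{o(1)}}$ on formulas of length $\sigma$, then for constant fuzziness either one of the two dimensions can be lowered to nearly logarithmic size. This is almost tight: for constant density and fuzziness, a co-cluster of twice the error with one logarithmic dimension can be mined in polynomial time.

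## 1. Introduction

Objects that respond to a common signal often do so at different times. A *lagged co-cluster* is a set of rows of a data matrix that follow one profile over a set of columns, once each row is shifted by its own lag. In a *fuzzy* lagged co-cluster, each entry may also move a few columns away from its lagged position.

Finding a largest co-cluster is NP-hard even without lags [5]. One may still hope that *dense* co-clusters, which cover a constant fraction of the rows and columns, are easy to find. Shaham, Sarne and Ben-Moshe [1] build on this hope. Their algorithm samples logarithmically many columns and grows them into a co-cluster. They state that, in polynomial time and with constant probability, it returns all rows and columns of an optimal dense co-cluster, with at most twice its error.

Consider the most favorable case. Each of $m$ sensors reports 0, except for rare disturbances, when it reports 1. The clocks of the sensors are not synchronized. If they were, all sensors would be quiet together 99% of the time. The data thus contain a co-cluster with all the rows, 99% of the columns, no error and no fuzziness. With known lags, it could be read off in one pass.

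Our main contribution is a proof that unknown lags hide such a co-cluster almost completely. Unless NP ⊆ BPP, one cannot find even $m^\epsilon$ rows that agree on $n^\epsilon$ columns, whether inside this co-cluster or anywhere else in the matrix (Theorem 1). Under the same assumption, the guarantee stated in [1] cannot be achieved by any algorithm (Corollary 1). What survives is the first half of that algorithm, which returns a co-cluster with logarithmically many columns (Theorem 5). Under a subexponential hardness assumption on SAT, this is optimal up to replacing $\ln n$ by $(\ln n)^{(\ln\ln n)^\epsilon}$ (Theorem 2).

To our knowledge, earlier lower bounds for this model are inherited from biclique problems, that is, from instances without lags. That route cannot give our results, since co-clusters this dense are easy to find without lags (Observation 2). Our reduction stores the solution of a system of quadratic equations in the lags themselves.

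Section 2 defines the model and states the lower bounds. Section 3 presents the reduction, its run-time, its correctness and some extensions. Section 4 gives the matching algorithms. Section 5 reviews related work, and Section 6 concludes.

## 2. Model

The columns of an $m\times n$ matrix $A$ are numbered $0,\dots,n-1$.

**Definition 1.** A *co-cluster* of fuzziness $F$ and error $w$ consists of a set $I$ of rows, a set $J$ of columns, integer lags $T_i$, and integers $f_{i,j}\in[-F,F]$, such that for some reals $R_i$ and $C_j$,
$$0\le j+T_i+f_{i,j}<n\quad\text{and}\quad |A_{i,\,j+T_i+f_{i,j}}-R_i-C_j|\le w\qquad(i\in I,\ j\in J).$$
An algorithm *mines* it if it outputs $I$, $J$, the lags and the $f_{i,j}$ with probability at least $1/2$.

This is the additive model of [1]. Some formulas there attach the shift to the index of the profile. We attach it to the index of the matrix, as the algorithm of [1] and its proportion condition do.

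**Definition 2.** A 0/1 matrix is *$\epsilon$-aligned* if there are lags $T_i$ and at least $(1-\epsilon)n$ columns $j$ such that $A_{i,j+T_i}=0$ for every row $i$.

Call a matrix $E$ *additive* if it has the form $E_{i,j}=R_i+C_j$. An additive matrix is determined by one of its rows and one of its columns.

**Observation 1.** A 0/1 matrix $E$ that is entrywise within $w<1/4$ of an additive matrix is itself additive.

*Proof.* Each integer $E_{i,j}-E_{i,j'}-E_{i',j}+E_{i',j'}$ has absolute value at most $4w<1$, so it is zero. ∎

In particular, for a 0/1 matrix, one can check in polynomial time whether a given output is a co-cluster of error below $1/4$.

**Observation 2.** If a 0/1 matrix has an all-zero submatrix of size $(1-\epsilon)m\times(1-\epsilon)n$, then one of size at least $(1-2\epsilon)m\times(1-2\epsilon)n$ can be found in polynomial time.

*Proof.* Give each row weight $1/m$ and each column weight $1/n$. Delete a minimum-weight vertex cover of the bipartite graph of the ones. Its weight is at most $2\epsilon$. ∎

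### 2.1. Hardness Results

**Theorem 1.** For every fixed $0<\epsilon<1$ there is a randomized polynomial-time reduction from SAT to 0/1 matrices such that, with probability at least $0.9$:

1. if the formula is satisfiable, the matrix is $\epsilon$-aligned;
2. otherwise, it has no co-cluster with at least $m^\epsilon$ rows, at least $n^\epsilon$ columns, fuzziness at most $n^{\epsilon/2}$ and error below $1/4$.

Hence, unless NP ⊆ BPP, no randomized polynomial-time algorithm mines a co-cluster as in (2) from every $\epsilon$-aligned matrix.

The co-cluster in (1) has error 0, so no multiplicative relaxation of the error helps. For comparison, every 0/1 matrix is a co-cluster of error $1/2$.

**Theorem 2.** Assume that SAT has no bounded-error randomized algorithm with run-time $2^{\sigma^{o(1)}}$ on formulas of length $\sigma$. Fix $0<\epsilon<1$ and $F\ge0$, and put $\operatorname{ql}(x)=(\ln x)^{(\ln\ln x)^\epsilon}$. For each of the following sizes, no randomized polynomial-time algorithm mines, from every $\epsilon$-aligned matrix, a co-cluster of at least that size with fuzziness $F$ and error below $1/4$:

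- (a) $m^\epsilon$ rows and $\operatorname{ql}(n)$ columns;
- (b) $\operatorname{ql}(m)$ rows and $n^\epsilon$ columns.

## 3. The Reduction

We rely on one external result, the hardness of gap quadratic solvability.

**Theorem 3** (Dinur, Fischer, Kindler, Raz and Safra [11]). For every constant $0<\alpha<1$ there are a constant $c$ and a polynomial-time reduction from SAT to systems of $N$ equations of degree at most 2 over a finite field of size $q$. Here $\log q=\Theta(\log^\alpha N)$, and each equation involves at most $c$ variables. A satisfiable formula gives a system with a solution (a *YES system*). An unsatisfiable formula gives a system in which every assignment satisfies at most a $2/q$ fraction of the equations (a *NO system*).

Let $\mathbb K$ be the field, with $q=p^\nu$ and $p$ prime. Write equation $e$ as $P_e(a)=0$, where $a\in\mathbb K^c$ lists the values of its variables $v(e,1),\dots,v(e,c)$. By adding unused variables, we may assume that these $c$ variables are distinct. We may also assume $P_e\neq0$, by replacing a zero polynomial with a fresh variable. All polynomials are formal. We take $N$ larger than a suitable constant, and $o(1)$ refers to $N\to\infty$.

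### 3.1. The Construction

Put
$$D=\binom{c+2}{2},\qquad d=2c+D,\qquad G=\mathbb K^d,\qquad \ell=q^{1/(2c+4)}.$$
Thus $D\ge c+1$ is the dimension of the space of polynomials of degree at most 2 in $c$ variables. Both $q$ and $\ell$ are $N^{o(1)}$, and both exceed every fixed power of $\log N$.

**Definition 3.** A *probe* is a pair $\rho=(e,M)$, where $e$ is an equation and $M$ is a $d\times c$ matrix over $\mathbb K$ whose top $c\times c$ block is the identity. A *test* is a tuple $\omega=(e',h,\eta,Q)$, where $e'$ is an equation, $h\in[c]$, $\eta\in\mathbb K$, and $Q$ is a polynomial of degree at most 2 on $G$. The probe $\rho$, *placed at* $g\in G$, *hits* $\omega$ if at least one of the following holds:

- **(H1)** $v(e,h)=v(e',h)$ and $g_h=\eta$;
- **(H2)** the polynomial $Q(g-Ma)$, in the variables $a$, is a scalar multiple of $P_e(a)$, possibly zero.

Let $\mathcal P$ and $\Omega$ be the sets of all probes and all tests. Both have size $N^{1+o(1)}$.

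The aim will be to place the probes so that few tests are hit. Condition (H1) then makes probes agree on the values of shared variables. Condition (H2) makes those values satisfy the equations.

The reduction takes three integer parameters $m$, $Y$ and $b$, with
$$N\le m\le Y\le\exp(\ell^{1/3}),\qquad b\ge1.$$
Let $\kappa\ge 2$ be an integer constant with $d\,2^{2-\kappa}\le 1/(12c+24)$, and put
$$k=\Big\lceil\frac{\ln m}{\ln\ell}\Big\rceil,\quad r=\Big\lceil\frac{kq}{\ell}\ln Y\Big\rceil,\quad L=q^{\kappa dk},\quad H=NL,\quad n_0=HY,\quad n=bn_0.$$

Lags are integers, so we need a map from $\mathbb Z$ to $G^k$ that is nearly additive. Given an integer $u$, write $u\bmod L$ with $\nu dk$ digits in base $p^\kappa$, and reduce each digit modulo $p$. Using a fixed additive isomorphism $\mathbb F_p^{\nu d}\cong G$, read each run of $\nu d$ consecutive digits as an element of $G$. Denote the results by $\phi_1(u),\dots,\phi_k(u)$.

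The matrix is built in four stages. All random choices are independent.

1. **Rows.** Each row $i\in[m]$ draws $k$ uniform probes $\rho_{i,1},\dots,\rho_{i,k}$, one for each *slot* $s\in[k]$.
2. **Residues.** Each $y\in\{0,\dots,Y-1\}$ draws $r$ uniform pairs $(s,\omega)\in[k]\times\Omega$. It also joins a set $B$ with probability $1/\ell$.
3. **Marks.** Write an arbitrary integer as $x=uY+y$ with $0\le y<Y$. Row $i$ *marks* $x$ if $y\in B$, or if for some pair $(s,\omega)$ drawn by $y$, the probe $\rho_{i,s}$ placed at $\phi_s(u)$ hits $\omega$.
4. **Entries.** Call the integers $0\le x<n_0$ *cells*. Let $\xi_{i,x}$ be a uniform random bit if row $i$ marks one of $x-1,x,x+1$, and let $\xi_{i,x}=0$ otherwise. Set $A_{i,j}=\xi_{i,\lfloor j/b\rfloor}$.

### 3.2. Run-time

We have $m\le\ell^k\le m\ell\le m^2$. Hence $L=(\ell^k)^{\kappa d(2c+4)}\le m^{2\kappa d(2c+4)}$. With the constant $C=2\kappa d(2c+4)+4$, this gives
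$$3HN^2\le m^C,\qquad bY\le n\le b\,m^CY. \tag{1}$$
We also have $k\le\ell^{1/3}$, and therefore
$$r/q\le2\ell^{-1/3}. \tag{2}$$
Each entry is computed from $O(r)$ tests, so the run-time is polynomial in $Y$ and $b$.

### 3.3. Correctness of the Reduction

**Theorem 4.** With probability $1-o(1)$, the matrix $A$ has the following properties.

1. For a YES system, $A$ is $o(1)$-aligned.
2. For a NO system, $A$ has no co-cluster with at least $N^2$ rows, at least $b\,m^C$ columns, fuzziness at most $b$ and error below $1/4$.

The proof has two stages. The first, Lemmas 1–3, establishes a gap for probes and tests: a $2/q$ fraction of the tests is hit in a YES system, against $\ell/q$ in a NO system. The second, Lemmas 4–7, amplifies this gap and transfers it to the matrix.

#### Probes and tests

**Lemma 1.** In a YES system there are points $g_\rho\in G$, $\rho\in\mathcal P$, with the following property. For every $g\in G$, the probes placed at the points $g_\rho+g$ together hit at most a $2/q$ fraction of the tests.

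*Proof.* Let $\chi$ be a solution, and let $a_e$ list its values on the variables of $e$. For $\rho=(e,M)$ put $g_\rho=Ma_e$. A test hit through (H1) has $\eta=\chi(v(e',h))+g_h$. For a test hit through (H2), the polynomial $Q(g+Ma_e-Ma)$ is a multiple of $P_e(a)$, and setting $a=a_e$ gives $Q(g)=0$. Neither conclusion depends on the probe, and each holds for a $1/q$ fraction of the tests. ∎

For a probe $\rho=(e,M)$ placed at an arbitrary point $g_\rho$, define its *flat* and its *quadric* by
$$\Pi_\rho=\{g_\rho-Ma: a\in\mathbb K^c\},\qquad \Gamma_\rho=\{g_\rho-Ma: P_e(a)=0\}.$$
Let $K_\rho$ be the set of polynomials $Q$ that satisfy (H2). Since $M$ is injective, the linear map $Q\mapsto Q(g_\rho-Ma)$ is onto the polynomials of degree at most 2 in $a$. So $K_\rho$ has density $\mu=q^{1-D}$ among all $Q$.

Call two probes *transversal* if the images of their matrices meet only in 0. The flats of transversal probes share at most one point.

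**Lemma 2.** Let $\rho=(e,M)$ and $\rho'=(e',M')$ be transversal. The density of $K_\rho\cap K_{\rho'}$ is $q\mu^2$ if their quadrics meet, and $\mu^2$ otherwise.

*Proof.* Consider the linear map that sends $Q$ to the pair $(\psi,\psi')$, where $\psi(a)=Q(g_\rho-Ma)$ and $\psi'(a)=Q(g_{\rho'}-M'a)$. For uniform $Q$, this pair is uniform on the image of the map.

Suppose first that the flats are disjoint. Then the columns of $M$, the columns of $M'$ and $g_{\rho'}-g_\rho$ are linearly independent. So there are affine coordinates $(y,y',y'',\dots)$ on $G$ in which the two flats are parametrized by $(a,0,0,\dots)$ and $(0,a,1,\dots)$. Any pair $(\psi,\psi')$ is the image of
$$Q=\psi(y)+\psi'(y')-\psi'(0)+(\psi'(0)-\psi(0))\,y''.$$
The map is onto, and the density is $\mu^2$.

Suppose next that the flats meet at $g_\rho-Ma_0=g_{\rho'}-M'a_0'$. There are affine coordinates $(y,y',\dots)$ in which they are parametrized by $(a-a_0,0,\dots)$ and $(0,a-a_0',\dots)$. Every pair in the image satisfies $\psi(a_0)=\psi'(a_0')$. Conversely, every such pair is the image of
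$$Q=\psi(y+a_0)+\psi'(y'+a_0')-\psi(a_0).$$
So the image has $q^{2D-1}$ elements. The pair $(\lambda P_e,\lambda'P_{e'})$ belongs to it exactly when $\lambda P_e(a_0)=\lambda'P_{e'}(a_0')$. This equation has $q^2$ solutions $(\lambda,\lambda')$ if $P_e(a_0)=P_{e'}(a'_0)=0$, which is the case where the quadrics meet. Otherwise it has $q$ solutions. The densities are $q^{3-2D}=q\mu^2$ and $q^{2-2D}=\mu^2$, respectively. ∎

**Lemma 3.** In a NO system, let $\mathcal S$ contain at least a $1/\ell$ fraction of the probes, and place each $\rho\in\mathcal S$ at an arbitrary point $g_\rho$. Then these probes together hit at least an $\ell/q$ fraction of the tests.

*Proof.* Suppose they hit fewer. We construct an assignment that satisfies too many equations. We use the following fact, which holds because the lower $c+D$ rows of a uniform $M$ are uniform:

> (∗) A fixed nonzero vector of $G$ lies in the image of $M$ for at most a $q^{-c-D}$ fraction of the probes.

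*Step 1: short lists.* Let $\Lambda_{v,h}$ be the set of values $(g_\rho)_h$ over all $\rho=(e,M)\in\mathcal S$ with $v(e,h)=v$. The fraction of tests hit through (H1) is the average of $|\Lambda_{v(e,h),h}|/q$ over $e$ and $h$. Hence $\sum_h|\Lambda_{v(e,h),h}|$ has average less than $c\ell$ over $e$. By Markov's inequality, it exceeds $2c\ell^2$ for less than a $1/(2\ell)$ fraction of the equations. Remove the probes of those equations from $\mathcal S$. The remaining set $\mathcal S'$ contains at least a $1/(2\ell)$ fraction of all probes.

*Step 2: many quadrics meet.* By (∗), two independent uniform probes fail to be transversal with probability at most $q^{-D}$. For two independent uniform members of $\mathcal S'$, this probability is therefore at most $4\ell^2q^{-D}$. Let $\pi$ be the probability that their quadrics meet.

Let $\varphi(Q)$ be the fraction of $\rho\in\mathcal S'$ with $Q\in K_\rho$. Its mean is $\mu$, and its support has density less than $\ell/q$. By Cauchy–Schwarz, $\mathbb E\varphi^2\ge\mu^2q/\ell$. On the other hand, $\mathbb E\varphi^2$ is the average density of $K_\rho\cap K_{\rho'}$. We bound this density by $\mu$ for non-transversal pairs and by Lemma 2 for the others:
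$$\mathbb E\varphi^2\le4\ell^2q^{-D}\mu+\mu^2+\pi q\mu^2\le(2+\pi q)\mu^2.$$
Thus $\pi\ge1/\ell-2/q\ge1/(2\ell)$.

*Step 3: many quadrics pass through one point.* Draw $\rho_0,\rho_1,\rho$ independently and uniformly from $\mathcal S'$. By Cauchy–Schwarz, $\Gamma_\rho$ meets both $\Gamma_{\rho_0}$ and $\Gamma_{\rho_1}$ with probability at least $\pi^2\ge1/(4\ell^2)$. The pair $\rho_0,\rho_1$ is non-transversal with probability at most $4\ell^2/q\le1/(8\ell^2)$. So we can fix a transversal pair such that at least a $1/(8\ell^2)$ fraction of $\mathcal S'$ meets both of its quadrics. These probes form at least a $1/(16\ell^3)$ fraction of $\mathcal P$.

If $\Gamma_\rho$ meets the two quadrics in two different points, then the image of its matrix contains a nonzero vector of $\Pi_{\rho_0}-\Pi_{\rho_1}$. This fixed set has at most $q^{2c}$ elements. By (∗), such probes form at most a $q^{c-D}\le1/q\le1/(32\ell^3)$ fraction of $\mathcal P$.

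For each remaining probe, the quadric contains a point of $\Pi_{\rho_0}\cap\Pi_{\rho_1}$. By transversality there is only one such point, $z$. Hence at least a $1/(32\ell^3)$ fraction of the equations $e$ have a probe $\rho=(e,M)\in\mathcal S'$ with $z\in\Gamma_\rho$.

*Step 4: decoding.* For such an equation, $z=g_\rho-Ma$ for some $a$ with $P_e(a)=0$. The first $c$ coordinates give
$$a_h=(g_\rho)_h-z_h\in\Lambda_{v(e,h),h}-z_h,$$
and each of these sets has at most $2c\ell^2$ elements.

For each variable $v$ independently, choose $h\in[c]$ uniformly and assign to $v$ a uniform element of $\Lambda_{v,h}-z_h$, or 0 if this set is empty. Each equation from Step 3 is satisfied with probability at least $(2c^2\ell^2)^{-c}$. The expected fraction of satisfied equations is at least
$$\frac{1}{32\ell^3(2c^2\ell^2)^c}=\frac{\ell}{32(2c^2)^c\,q}>\frac2q,$$
a contradiction. ∎

#### From probes to the matrix

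**Lemma 4.** For a YES system, $A$ is $o(1)$-aligned with probability $1-o(1)$.

*Proof.* Take the points $g_\rho$ of Lemma 1. Let $\tau_i\in[0,L)$ be the integer whose digits in base $p^\kappa$ are all less than $p$ and which satisfies $\phi_s(\tau_i)=g_{\rho_{i,s}}$ for every $s$. Call a cell $x$ *lost* if some row $i$ marks $x+\tau_iY$.

Let $x=uY+y$ be a uniform cell. The digits of $u\bmod L$ are independent and uniform. Call a digit *high* if it is at least $p^\kappa-p$; this has probability $p^{1-\kappa}\le2^{1-\kappa}$. When $\tau_i$ is added to $u$, only a high digit can produce a carry. Therefore, for every row $i$,
$$\phi_s(u+\tau_i)\in g_{\rho_{i,s}}+\phi_s(u)+\Delta_s(u).$$
Here $\Delta_s(u)\subseteq G$ consists of the 0/1 digit vectors supported on those digits of slot $s$ that directly follow a high digit. Since $\nu\le\log_2q$, the choice of $\kappa$ gives
$$\mathbb E\,|\Delta_s(u)|\le(1+2^{1-\kappa})^{\nu d}\le q^{d\,2^{2-\kappa}}\le\ell^{1/6}.$$

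By Lemma 1, the tests hit by the probes $\rho_{i,s}$ at the points $\phi_s(u+\tau_i)$, over all $i$, lie in a set of density at most $2|\Delta_s(u)|/q$. This set does not depend on the choices made in Stage 2. Using (2), the probability that $x$ is lost is at most
$$1/\ell+2r\ell^{1/6}/q\le5\ell^{-1/6}.$$
By Markov's inequality, with probability $1-o(1)$ at most $\ell^{-1/12}n_0$ cells are lost.

If $1\le x<n_0-LY$ and none of $x-1,x,x+1$ is lost, then $\xi_{i,x+\tau_iY}=0$ for every $i$. Since $LY=n_0/N$, this covers $(1-o(1))n_0$ cells. The lags $T_i=b\tau_iY$ thus align $(1-o(1))n$ columns. ∎

Put $t=\lceil3\ell\ln Y\rceil=N^{o(1)}$.

**Lemma 5.** With probability $1-o(1)$, all of the following hold.

- (a) For any $k|\mathcal P|$ rows, there is a slot in which their probes make up at least a $1/\ell$ fraction of $\mathcal P$.
- (b) For every $W\subseteq[k]\times\Omega$ of density at least $\ell/(kq)$, fewer than $k|\Omega|$ residues draw no pair from $W$.
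- (c) For all $X,X'\subseteq\mathbb Z_Y$ with $|X|\ge t$ and $|X'|\ge t^3$, the set $X+X'$ meets $B$.

*Proof.* (a) Put $K=k|\mathcal P|$. There are at most $2^K$ ways to choose, for each slot, a set of probes of density below $1/\ell$. A given row draws all its probes from these sets with probability at most $\ell^{-k}\le1/m$. The failure probability is at most $2^K\binom mKm^{-K}\le2^K/K!$.

(b) A given residue misses $W$ with probability at most $(1-\ell/(kq))^r\le1/Y$. The same calculation applies with $K=k|\Omega|$.

(c) Take $X_0\subseteq X$ of size $t$. Pick $t$ elements of $X'$ one at a time, and after picking $x'$ discard the set $x'+X_0-X_0$, which has at most $t^2$ elements. The picked elements and $X_0$ have $t^2$ distinct sums. The probability that some two $t$-element sets with $t^2$ distinct sums have no sum in $B$ is at most $Y^{2t}e^{-t^2/\ell}\le Y^{-t}$. ∎

**Lemma 6.** Consider a NO system, and assume (a)–(c). Take any set $I_0$ of at least $N^{3/2}$ rows and any integers $\theta_i$, $i\in I_0$. Then for all but at most $HN^{3/2}$ cells $x$, some row $i\in I_0$ marks $x+\theta_i$.

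*Proof.* Call the exceptional cells *survivors*. If the $\theta_i$ take at least $t$ values modulo $Y$, then by (c) the survivors take fewer than $t^3$ values modulo $Y$. There are then at most $Ht^3\le HN^{3/2}$ survivors.

Otherwise, at least $N^{3/2}/t\ge k|\mathcal P|$ of the rows have $\theta_i=\tau_iY+y_0$ with a common $y_0\in[0,Y)$. Let $s$ be the slot that (a) gives for these rows. For each distinct probe that they have in slot $s$, select one row that has it.

Write $x+y_0=uY+y$, so that $0\le u\le H$ and $x+\theta_i=(u+\tau_i)Y+y$. Fix $u$, and place the probe of each selected row $i$ at $\phi_s(u+\tau_i)$. By Lemma 3, these probes hit at least an $\ell/q$ fraction of the tests $\omega$. The corresponding pairs $(s,\omega)$ have density at least $\ell/(kq)$, and the residue $y$ of a survivor draws none of them. By (b), fewer than $k|\Omega|$ survivors have this value of $u$. In total there are at most $(H+1)k|\Omega|\le HN^{3/2}$. ∎

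It remains to show that a co-cluster cannot pass through many marks, whatever its profile.

A *configuration* consists of a set $I$ of rows, integers $\theta_i\in[-n_0,n_0]$ for $i\in I$, and a set $X$ of cells at pairwise distance at least 3, with $1\le|I|\le|X|$. It is *heavy* if row $i$ marks $x+\theta_i$ for at least $N^{1/3}|X|$ pairs $(i,x)\in I\times X$. It is *realized* if there is an additive 0/1 matrix $E$ on $I\times X$ such that every $E_{i,x}$ equals $\xi_{i,x'}$ for some cell $x'$ with $|x'-x-\theta_i|\le1$.

**Lemma 7.** For any fixed marks, with probability $1-o(1)$ no heavy configuration is realized.

*Proof.* Fix a heavy configuration with $|X|=\zeta$, and fix $E$. If row $i$ marks $x+\theta_i$, then the at most three bits available to the pair $(i,x)$ are all uniform. One of them equals $E_{i,x}$ with probability at most $7/8$. Different pairs use disjoint sets of bits. So $E$ realizes the configuration with probability at most $(7/8)^{N^{1/3}\zeta}$.

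There are at most $(3mn_0)^\zeta$ choices of $I$ and the $\theta_i$, at most $n_0^\zeta$ choices of $X$, and at most $4^\zeta$ choices of $E$. Since $\ln(12mn_0^2)=O(\ell^{1/3})=N^{o(1)}$, the union bound, summed over $\zeta\ge1$, is $o(1)$. ∎

*Proof of Theorem 4.* Part 1 is Lemma 4. For part 2, assume the conclusions of Lemmas 5 and 7, and suppose that such a co-cluster exists. By (1), it has at least $3bHN^2$ columns. Keep exactly $N^2$ of its rows, and at least $HN^2$ of its columns that are congruent modulo $3b$.

Write these columns as $j=bx+j_0$, with a common $j_0\in[0,b)$ and with $x$ ranging over a set $X$. Put $\theta_i=\lfloor(j_0+T_i)/b\rfloor$. Since $|f_{i,j}|\le b$, the entry $A_{i,j+T_i+f_{i,j}}$ equals $\xi_{i,x'}$ for a cell $x'$ within distance 1 of $x+\theta_i$. In particular $|\theta_i|\le n_0$. By Observation 1 these entries form an additive matrix, so we have a realized configuration.

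The rows contain at least $\sqrt N/2$ disjoint groups of size $\lceil N^{3/2}\rceil$. By Lemma 6, each group contributes at least $|X|-HN^{3/2}\ge|X|/2$ marked pairs. The configuration is therefore heavy, contradicting Lemma 7. ∎

*Proof of Theorem 1.* Take $\alpha=1/2$, $m=N^{\lceil2/\epsilon\rceil}$ and $Y=m^{\lceil4C/\epsilon\rceil}$. Let $b$ be the least positive integer with $b\ge(bn_0)^{\epsilon/2}$. Then $n^{\epsilon/2}\le b\le2n^{\epsilon/2}$, and all parameters are polynomial in $N$. Moreover $N^2\le m^\epsilon$ and $bm^C\le2n^{3\epsilon/4}\le n^\epsilon$. Theorem 4 now gives properties (1) and (2).

Given a mining algorithm, run it a few times on $A$, stopping each run at its time bound. Accept if some output is a co-cluster with the required parameters, which can be checked by Observation 1. This decides SAT with bounded error. ∎

*Proof of Theorem 2.* Choose $\alpha<1$ with $\alpha(1+\epsilon)>1$. Put $b=F+1$ and $Y=\lfloor\exp(\ell^{1/3})\rfloor$. The reduction, and any polynomial-time algorithm applied to its output, run in time $2^{N^{o(1)}}$.

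For (a), take $m=N^{\lceil2/\epsilon\rceil}$. Then $\ln\ln n=\Theta(\ln^\alpha N)$, so $\operatorname{ql}(n)=\exp((\ln\ln n)^{1+\epsilon})=N^{\omega(1)}$. Thus $N^2\le m^\epsilon$ and $bm^C\le\operatorname{ql}(n)$.

For (b), take $m=\lfloor\exp(\ell^{1/4})\rfloor$. In the same way $N^2\le\operatorname{ql}(m)$, and $bm^C\le Y^\epsilon\le n^\epsilon$.

In both cases, Theorem 4 turns a mining algorithm into an algorithm for SAT, as in the previous proof. ∎

### 3.4. Extensions

#### 3.4.1. Co-clusters of small constant density

The sample size in [1, Theorem 1] is meaningful when the optimal co-cluster has fewer than $\gamma'n$ columns, with $3\gamma'(2F+1)<1$. The lower bound persists in this range.

**Corollary 1.** Fix $F\ge0$ and $0<\epsilon<1$, and let $\gamma'=0.3/(2F+1)$. Consider 0/1 matrices whose widest co-cluster with all the rows, fuzziness $F$ and error 0 has at least $\gamma'n/12$ and fewer than $\gamma'n$ columns. Unless NP ⊆ BPP, no randomized polynomial-time algorithm mines from every such matrix a co-cluster with $m^\epsilon$ rows, $n^\epsilon$ columns, fuzziness $F$ and error below $1/4$.

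*Proof.* Take $m$ and $Y$ as in the proof of Theorem 1, and put $b=F+1$ and $Z=6/\gamma'$. Add to $B$ every residue $y\ge Y/Z$. Additional marks preserve Lemma 6, and Lemma 7 holds for any marks. So part 2 of Theorem 4 remains true.

In Lemma 4 the shifts are multiples of $Y$, so the new marks affect only cells whose residue is within distance 1 of an added residue. Hence $(1/Z-o(1))n\ge\gamma'n/12$ columns remain aligned.

Finally, suppose that a co-cluster with all the rows, fuzziness $F$ and error 0 has at least $6n/Z$ columns. As in the proof of Theorem 4, it yields a realized configuration with $N^2$ rows and $|X|\ge2n_0/Z$. Each row leaves at most $1.1\,n_0/Z$ of any $n_0$ consecutive integers unmarked. So each row contributes at least $0.45|X|$ marked pairs, and the configuration is heavy. Lemma 7 excludes this. ∎

**Remark 1.** Theorems 1 and 2 of [1] would give an algorithm of the kind that Corollary 1 excludes. The gap lies in the proof of their Theorem 1. It estimates the chance of accepting a wrong row as if the sample were drawn from all $n$ columns, although the sample is drawn from the optimal column set $J^*$. A row that fits all but one column of $J^*$ is rejected only if that column is sampled.

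#### 3.4.2. Ordered alignments and anti-correlations

The aligned co-cluster uses no fuzziness, while part 2 of Theorem 4 puts no order constraint on the $f_{i,j}$. The results therefore also hold when alignments must not cross, as in [1, Subsection 3.4.3]. They hold for anti-correlated rows too, since keeping the rows of the more common sign loses only a factor of 2.

#### 3.4.3. Unions of translates

The marks of row $i$ are periodic modulo $n_0$, and so define a set $Z_i\subseteq\mathbb Z_{n_0}$. With the parameters $m$ and $Y$ of Theorem 1, Lemma 6 and the bound on lost cells in Lemma 4 give the following.

**Corollary 2.** Fix $0<\epsilon<1$. Given $Z_1,\dots,Z_m\subseteq\mathbb Z_n$, it is NP-hard under randomized reductions to distinguish these two cases:

1. some set of at most $\epsilon n$ points contains a translate of every $Z_i$;
2. any translates of any $m^\epsilon$ of the sets cover all but at most $n^\epsilon$ points.

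## 4. Matching Algorithms

Both parts of Theorem 2 are close to tight. Part (a) below is essentially the seeding and row addition phases of [1], and part (b) is a standard averaging argument.

**Theorem 5.** Fix $\beta,\gamma\in(0,1]$, $F\ge0$ and $0<\epsilon<1$. Suppose we are given $w$ and a rational matrix that has a co-cluster with at least $\beta m$ rows, at least $\gamma n$ columns, fuzziness $F$ and error $w$. For $m$ and $n$ above a constant, a randomized polynomial-time algorithm mines co-clusters of fuzziness $F$ and error $2w$ with:

- (a) at least $\beta m$ rows and $\lceil\ln n\rceil$ columns;
- (b) $\Omega(\log\min(m,n))$ rows and at least $n^{1-\epsilon}$ columns.

*Proof.* Let $(I^*,J^*)$ be the promised co-cluster, and put $\gamma_0=\gamma/(2F+1)$. By trying all rows, we may assume that we know some $i_0\in I^*$. Say that row $i$, with lag $T$ and offset $R$, *fits* column $j$ if $|A_{i,j+T+f}-R-A_{i_0,j}|\le2w$ for some $|f|\le F$.

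Some value $f_0$ occurs as $f_{i_0,j}$ for at least $\gamma_0n$ columns of $J^*$. Shift these columns by $T_{i_0}+f_0$, and call the resulting set $J'$. By the triangle inequality, each $i\in I^*$ fits all of $J'$ with lag $T_i-T_{i_0}-f_0$ and offset $R_i-R_{i_0}$.

For fixed $i$ and $T$, the offsets that fit a given column form at most $2F+1$ closed intervals. It suffices to try their left endpoints, so all maximal sets of columns fitted by a row can be listed in polynomial time.

(a) Sample $\lceil\ln n\rceil$ distinct columns, and keep every row that fits all of them. The sample lies in $J'$ with probability at least $(\gamma_0/2)^{\lceil\ln n\rceil}=n^{-O(1)}$. Repeat polynomially many times.

(b) For each row that fits some set of at least $\gamma_0n$ columns, record one such set. There are $m'\ge\beta m$ such rows. Sample $s=\lfloor c_0\ln\min(m,n)\rfloor$ distinct rows among them, where $c_0>0$ is a small constant. A column that lies in $d_j$ recorded sets lies in all the sampled sets with probability at least $(\max(d_j-s,0)/m')^s$. By convexity, the expected size of their intersection is at least
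$$n(\gamma_0-s/m')^s\ge n(\gamma_0/2)^s\ge2n^{1-\epsilon}.$$
The intersection has at most $n$ elements, so it has at least $n^{1-\epsilon}$ with probability at least $n^{-\epsilon}$. Repeat polynomially many times. ∎

## 5. Related Work

Mining by random seeds goes back to projective clustering [3]. It was adapted to co-clusters in [4], to lags in [2], and to fuzzy lags in [1].

The hardness results in [1, 2] are inherited from problems without lags. Among these, maximum edge biclique is NP-hard [5]. Polynomial inapproximability of biclique problems has been derived from subexponential hardness assumptions [6], from a strengthened Unique Games Conjecture [7], and from the Small Set Expansion Hypothesis [8]. For dense instances, Manurangsi [8, Lemma 9] shows under the last hypothesis that density $1/2-\delta$ on both sides is hard to distinguish from density $\delta$. Amplifying this gap to a polynomial one makes the optimal biclique sparse. Theorem 1 keeps density $1-\epsilon$ together with a polynomial gap in both dimensions, and assumes only NP ⊄ BPP. By Observation 2, this combination has no counterpart for bicliques.

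Alignment by shifts has also been studied directly. Bulteau, Froese and Niedermeier [9] prove NP-hardness and W[1]-hardness for exact consensus problems on circular strings. Bandeira, Charikar, Singer and Zhu [10] prove constant-factor hardness for maximizing a sum of pairwise correlations. Corollary 2 concerns a computational form of the universal set problem, which Alon, Bukh and Sudakov [12] study from the extremal side.

Several of our tools are borrowed. Decoding short lists by a random assignment is standard for label cover and its minimization variants [13]. Indexing tests by polynomials is the idea of the low-degree long code [14, 15]. Stages 1 and 2 are randomized products in the sense of Berman and Schnitger [16]. Lemma 5(c) is a weak form of known results on sumsets and random sets [17]. The step that appears to be new is Lemmas 2 and 3, which enforce a quadratic equation although the only available choice is a translation.

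## 6. Discussion, Conclusions and Future Work

In the worst case, density does not make lagged co-clustering tractable. A logarithmic seed can be extended to a constant fraction of the rows, and logarithmically many rows can be aligned on $n^{1-\epsilon}$ columns. Unless NP ⊆ BPP, the two dimensions cannot both be made polynomial. Under the assumption of Theorem 2, the boundary lies close to the logarithm.

The lower bounds use the requirement that every selected entry fit the profile. They say nothing about models that tolerate a fraction of exceptions in each row, or about data drawn from a specific distribution.

Two quantitative questions remain. Our hard matrices are wide, with $n$ a large power of $m$ in Theorem 1, and we do not know whether the same exponents hold for square matrices. We also do not know whether $\operatorname{ql}(n)$ in Theorem 2 can be replaced by a fixed power of $\ln n$.

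## Appendix: Notation

| Notation | Meaning |
|---|---|
| $m,\ n$ | numbers of rows and columns |
| $T_i,\ F,\ w$ | lag of row $i$, fuzziness, error |
| $N,\ c,\ q$ | number of equations, variables per equation, field size |
| $\ell$ | gap parameter, $q^{1/(2c+4)}$ |
| $G$ | the space $\mathbb K^d$ in which probes are placed |
| $\mathcal P,\ \Omega$ | sets of probes and of tests |
| $\Pi_\rho,\ \Gamma_\rho,\ K_\rho$ | flat, quadric and hit polynomials of a placed probe |
| $k,\ r$ | probes per row, tests per residue |
| $Y,\ B$ | number of residues, residues marked by every row |
| $\phi_s,\ L$ | digit map of slot $s$, and its period |
| $H,\ n_0,\ b$ | cells per residue, number of cells, columns per cell |
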